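# Switching Overhead Can Force Quadratic Delay: Tight Worst-Case Bounds for Large Queueing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best achievable delay in large single-hop queueing systems where every change of schedule costs $T_s$ slots. Without this overhead, a backlog of order $1/\epsilon$ per queue is achievable at utilization $1-\epsilon$, whatever the size of the system. The same order has served as the benchmark for delay-optimality with overhead. We show that it cannot be met uniformly in the size of the system. For bounded i.i.d. traffic and small $\epsilon$, the worst case of the optimal mean backlog per queue, over all systems that serve at most $K$ queues at a time, is

$$\Theta\Big(\frac{T_s}{\epsilon}\min\Big\{\sqrt K,\frac1\epsilon\Big\}\Big).$$

The upper bound is attained by randomized timetables that know the traffic rates. The lower bound holds for every policy, even one that sees future arrivals and pays the overhead only between conflicting queues. Order $T_s/\epsilon^2$ is already necessary on certain 15-regular conflict graphs with nearly equal arrival rates. Up to a factor $\log^6(1/\epsilon)$, it is also necessary on the hexagonal cellular network under suitably chosen nonuniform traffic. On the square lattice, by contrast, every traffic pattern admits backlog $O((T_s/\epsilon)\log(2/\epsilon))$.

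## 1 Introduction

Many servers lose time when they change what they serve. A directional antenna must be steered before it reaches a new client, a signalized intersection must be cleared before a conflicting stream gets a green light, and a machine must be set up for each product. Such systems often contain many queues, of which many are served at once. A delay guarantee for them should therefore account for both the load and the size of the system.

The classical model with switching overhead is the polling system, in which one queue is served at a time. There, exhaustive policies give backlog of order $1/\epsilon$ at utilization $1-\epsilon$ [6, 20]. With simultaneous service and no overhead, Max-Weight is throughput-optimal [25] and achieves the same order [7].

With overhead, stability can be restored by batching, by growing frames, or by hysteresis [1, 5]. Hsieh, Hou and Liu [8] introduced Biased Max-Weight and called a policy delay-optimal if its backlog is $O(1/\epsilon)$. When one queue is served at a time, they bound the $(1-\alpha)$-th moment of the backlog by $O(1/\epsilon)$, where $\alpha>0$ is a parameter of the policy. They examine delay under simultaneous service by simulation. Their lower bound is inherited from the system without overhead and does not involve $T_s$. Wang, Maguluri and Javidi [26] analyze a related policy for the input-queued switch. These delay analyses fix the system and then let $\epsilon$ tend to zero.

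Delay bounds that do not depend on the network size have been sought mainly without overhead [13, 15]. In that setting, large delays are known for particular distributed algorithms [23], and for computationally efficient policies under complexity assumptions [22]. They are not forced on all policies, since independent random scheduling gives $O(1/\epsilon)$ per queue in every system.

In this paper we show that switching overhead changes the exponent itself. The table gives the optimal mean backlog per queue for the worst system and traffic in each class, for bounded i.i.d. traffic and small $\epsilon$.

| Class of systems | Worst-case optimal backlog | Theorems |
|---|---|---|
| At most $K$ queues served at once | $\Theta\big((T_s/\epsilon)\min\{\sqrt K,1/\epsilon\}\big)$ | 1, 3 |
| 15-regular conflict graphs | $\Theta(T_s/\epsilon^2)$ | 1, 4 |
| Hexagonal cellular networks | $T_s/\epsilon^2$, within a factor $O(\log^6(1/\epsilon))$ | 1, 5 |
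| Square lattices and other unimodular systems | $O\big((T_s/\epsilon)\log(2/\epsilon)\big)$ | 2 |

Thus every fixed system admits the order $1/\epsilon$ sought in [8], but the constant per queue can be as large as $T_s\sqrt K$. We know of no earlier lower bound in this model that holds for all policies and has exponent larger than one. Our upper bounds use the arrival and service rates, and we do not claim that the policies are computationally efficient.

The exponent two arises as follows. A stable policy can spend only a fraction $\epsilon$ of its time switching, so it holds each schedule for about $T_s/\epsilon$ slots. An average of $n$ schedules may be unable to match the traffic more accurately than $1/\sqrt n$. The spare capacity absorbs this error only when $n\approx\epsilon^{-2}$, and by then the backlog has reached $\sqrt n\,T_s/\epsilon$. The main work is to show that local conflicts can enforce this obstruction, although different parts of the network may switch at different times.

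Several of our tools come from other areas. The $1/\sqrt n$ obstruction is the lower bound for the approximate Carathéodory problem [18]. We localize it using expanders, as in [19], and a counting argument in the spirit of [12]. The planar estimate is a form of the Imry–Ma balance between area and perimeter [9]. For the upper bound, the use of a product density with small Fisher information follows Smirnov and Vershynin [24]. Our switching rule is related to the bouncy particle sampler [4] and to lazy online algorithms [10].

Section 2 describes the model and Section 3 collects preliminaries. Section 4 proves the upper bounds. Section 5 proves the tight lower bounds, and Section 6 treats hexagonal networks. Section 7 concludes. Two constructions are given in the appendices.

## 2 Notation and System Models

### 2.1 Network Model

We use the slotted model of [8]. There are $N$ queues and a family $\mathcal I\subseteq\{0,1\}^N$ of feasible schedules, which we identify with sets of queues. The family contains all singletons and is closed under taking subsets. No schedule contains more than $K$ queues. Each change of schedule takes $T_s\ge1$ slots, during which nothing is served. Let $\chi_i(t)=1$ if queue $i$ is scheduled in slot $t$ and the server is not switching, and let $\chi_i(t)=0$ otherwise.

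In a *conflict graph* system, the feasible schedules are the independent sets of a graph on the queues.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. For a real random variable, $\|X\|_2=(\mathbb EX^2)^{1/2}$.

### 2.2 Traffic Model

The arrivals $A_i(t)$ and potential services $S_i(t)$ are nonnegative integers and form independent i.i.d. sequences. They have means $\lambda_i$ and $\mu_i>0$ and are bounded by $A_{\max}$ and $S_{\max}$. Put $\rho_i=\lambda_i/\mu_i$. *Bernoulli traffic* means that $A_i(t)\in\{0,1\}$ and $S_i(t)=1$.

### 2.3 Queue Dynamics

The queues start empty and satisfy

$$Q_i(t+1)=\big(Q_i(t)-\chi_i(t)S_i(t)\big)^++A_i(t).$$

In a large network, it may be unreasonable to stop all service at every switch. Our lower bounds therefore allow a much larger class of policies.

**Definition 1** (Guarded policy). In a conflict graph system with Bernoulli traffic, a *guarded policy* is any rule that removes at most one job per queue per slot and keeps departures from conflicting queues more than $T_s$ slots apart. It may be randomized and may depend on future arrivals.

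Every policy of the original model is guarded, because a switch must separate departures from conflicting queues.

## 3 Preliminaries

### 3.1 Capacity Region and Average Backlog

**Definition 2** (Slack). The *slack* $\epsilon$ is given by

$$1-\epsilon=\min\Big\{\sum_{\mathbf I\in\mathcal I}x_{\mathbf I}:\ x\ge0,\ \sum_{\mathbf I\in\mathcal I}x_{\mathbf I}\mathbf I\ge\boldsymbol\rho\Big\}.$$

We assume $0<\epsilon<1$. Since $\mathcal I$ is closed under taking subsets, the vector $\boldsymbol\sigma=\boldsymbol\rho/(1-\epsilon)$ is the mean of some probability distribution $p$ on $\mathcal I$. In particular, $\sum_i\sigma_i\le K$.

**Definition 3** (Backlog per queue). The *backlog per queue* of a policy is

$$q=\frac1N\limsup_{t\to\infty}\frac1t\sum_{u=0}^{t-1}\mathbb E\big[\mathbf 1^T\mathbf Q(u)\big].$$

The corresponding mean delay, given by Little's law, is $Nq/\sum_i\lambda_i$. For Bernoulli traffic it is at least $q$.

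We use Kingman's inequality [11]. If $Y_1,Y_2,\dots$ are i.i.d. with mean $-a<0$, then

$$\mathbb E\sup_{k\ge0}(Y_1+\dots+Y_k)\le\frac{\operatorname{Var}Y_1}{2a}.\tag{1}$$

A *timetable* is a possibly randomized policy whose decisions are independent of the arrivals and services. Enlarging its schedules to maximal ones can only shorten the queues. The *net input* of queue $i$ over an interval of slots is the sum of $(1-\epsilon/2)\sigma_i-\chi_i(t)$ over that interval. Let $F_i(t)$ be the largest net input over the intervals $[u,t)$ with $0\le u\le t$.

**Lemma 1.** *Under any timetable,*

$$\mathbb EQ_i(t)\le S_{\max}\,\mathbb EF_i(t)+3(A_{\max}+S_{\max})/\epsilon .$$

*Proof.* Assume $\lambda_i>0$ and drop the index $i$. By induction,

$$Q(t)\le A_{\max}+\max_{0\le u\le t}\sum_{u\le s<t}\big(A(s)-\chi(s)S(s)\big).$$

Since $(1+\epsilon/4)(1-\epsilon)\le(1-\epsilon/4)(1-\epsilon/2)$, each summand is at most

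$$\big[A-(1+\tfrac\epsilon4)\lambda\big]+\chi\big[(1-\tfrac\epsilon4)\mu-S\big]+(1-\tfrac\epsilon4)\mu\big[(1-\tfrac\epsilon2)\sigma-\chi\big].$$

Maximize the three sums separately. We have $\operatorname{Var}A\le A_{\max}\lambda$, so (1) bounds the mean of the first maximum by $2A_{\max}/\epsilon$. Conditionally on the timetable, it bounds the mean of the second by $2S_{\max}/\epsilon$. The third is at most $S_{\max}F(t)$. $\square$

### 3.2 Frame-Based Timetables

A *frame* consists of $T_s$ switching slots followed by $L_0=\lceil4T_s/\epsilon\rceil$ slots of one schedule $\mathbf I$. We have $(1-\epsilon/2)(L_0+T_s)\le(1-\epsilon/4)L_0$. Hence any part of a frame has net input at most $L_0$, and a whole frame has net input at most

$$L_0\big((1-\epsilon/4)\sigma_i-I_i\big).\tag{2}$$

Draw the schedules of successive frames independently from $p$. An interval consists of whole frames and at most two partial frames, so (1) gives

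$$\mathbb EF_i(t)\le2L_0+2L_0/\epsilon\le20\,T_s/\epsilon^2.\tag{3}$$

Theorem 4 will show that this simple bound is optimal in the worst case.

## 4 Queue Length Upper Bounds for Systems With Switching Overhead

### 4.1 Scheduling Policy and Intuitive Description

With independent frames, the difference between required and delivered service performs a random walk. To improve on (3), we keep this difference in a box while switching rarely. The next lemma supplies the required paths.

**Lemma 2.** *Let $T\ge\tau>0$ and $R_i=\tau\sqrt{N\sigma_i}$. There is a random step function $\mathbf I:[0,T)\to\mathcal I$, with a bounded random number $M$ of pieces, such that $\mathbf I(t)$ has law $p$ for every $t$ and*

$$\|M\|_2\le15T/\tau,\qquad\|H_i\|_2\le3R_i,\qquad\text{where }H_i=\max_{0\le u\le t\le T}\Big|\int_u^t(\sigma_i-I_i(s))\,ds\Big|.$$

The proof is in Appendix 1. In the following definition we may assume $K\le N$.

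**Balanced timetable.** Set

$$\tau=120\,T_s/\epsilon,\qquad U=N\tau/\sqrt K,\qquad T=4U/\epsilon .$$

Operate in independent cycles. In each cycle, draw a path from Lemma 2. Implement a piece of length $x$ by $T_s$ switching slots followed by $\lceil x\rceil$ slots of its schedule.

### 4.2 Queue Length Bound for General Systems

**Theorem 1.** *For every system of Section 2 with slack $\epsilon\in(0,1)$, some timetable, depending on the traffic rates, achieves*

$$q\le C(A_{\max}+S_{\max})\,\frac{T_s}{\epsilon}\min\Big\{\sqrt K,\frac1\epsilon\Big\}.$$

*Proof.* By Lemma 1 and (3), it suffices to show that under the balanced timetable the long-run average of $\frac1N\sum_i\mathbb EF_i(t)$ is at most $C\sqrt K\tau$. Fix $i$ with $\sigma_i>0$.

A cycle is its path with at most $2T_sM$ units of time inserted. During inserted time, the net input has rate at most $\sigma_i$. Thus the net inputs of any part of a cycle, and of the whole cycle, are respectively at most

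$$Z=H_i+2T_sM\sigma_i,\qquad Y=\int_0^T(\sigma_i-I_i(s))\,ds+2T_sM\sigma_i-2U\sigma_i .$$

The integral has mean zero, and $\|2T_sM\|_2\le U$. With $W=3R_i+U\sigma_i$, we obtain

$$\mathbb EY\le-U\sigma_i,\qquad\|Z\|_2\le W,\qquad\|Y\|_2\le3W.$$

Let $X_k$ be the value of $F_i$ at the start of cycle $k$. It is independent of that cycle. Since $0\le X_{k+1}\le\max\{X_k+Y_k,Z_k\}$,

$$\mathbb EX_{k+1}^2\le\mathbb E(X_k+Y_k)^2+\mathbb EZ_k^2\le\mathbb EX_k^2-2U\sigma_i\,\mathbb EX_k+10W^2 .$$

Summing from $X_0=0$ shows that the Cesàro averages of $\mathbb EX_k$ are at most $5W^2/(U\sigma_i)$.

The length $D_k$ of cycle $k$ satisfies $D_k\ge T$ and $\|D_k\|_2\le2T$. The first $t$ slots lie in the first $\lceil t/T\rceil$ cycles, and the sum of $F_i$ over cycle $k$ is at most $D_k(X_k+Z_k)$. By independence and Cauchy–Schwarz, the long-run average of $\mathbb EF_i$ is therefore at most

$$2\Big(\frac{5W^2}{U\sigma_i}+W\Big)\le\frac{12W^2}{U\sigma_i}\le\frac{216N\tau^2}{U}+24U\sigma_i .$$

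Averaging over $i$ and using $\sum_i\sigma_i\le K$ gives $240\sqrt K\tau$. $\square$

### 4.3 Queue Length Bound for Unimodular Systems

Call a system *unimodular* if its schedules are the $0/1$ solutions of $\mathbf P\mathbf I\le\mathbf b$, where $\mathbf P$ is totally unimodular and $\mathbf b$ is integral. Every bipartite conflict graph gives such a system. This includes the square lattice with nearest-neighbor conflicts.

**Theorem 2.** *For every unimodular system with slack $\epsilon\in(0,1)$, some periodic timetable, depending on the traffic rates, satisfies*

$$\mathbb EQ_i(t)\le C(A_{\max}+S_{\max})\frac{T_s}{\epsilon}\log\frac2\epsilon\qquad\text{for all }i,t.$$

*Proof.* We repeatedly halve, using the decomposition argument of Baum and Trotter [2]. By the Hoffman–Kruskal theorem [21], a nonempty polytope defined by integer upper and lower bounds on $\mathbf y$ and $\mathbf P\mathbf y$ contains an integer point. Hence the set

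$$\mathcal Y_j=\{\mathbf y\in\mathbb Z^N:\ \mathbf P\mathbf y\le2^j\mathbf b,\ \lfloor2^j\boldsymbol\sigma\rfloor\le\mathbf y\le\lceil2^j\boldsymbol\sigma\rceil\}$$

is nonempty. If $j\ge1$ and $\mathbf y\in\mathcal Y_j$, the constraints

$$\mathbf P\mathbf y-2^{j-1}\mathbf b\le\mathbf P\mathbf y'\le2^{j-1}\mathbf b,\qquad\lfloor\mathbf y/2\rfloor\le\mathbf y'\le\lceil\mathbf y/2\rceil$$

are satisfied by $\mathbf y/2$, and so by an integer vector $\mathbf y'$. Both $\mathbf y'$ and $\mathbf y-\mathbf y'$ lie in $\mathcal Y_{j-1}$.

Choose $d$ with $2^d\sigma_i\ge4/\epsilon$ whenever $\sigma_i>0$. Split an element of $\mathcal Y_d$ recursively into $2^d$ schedules, and use them periodically as frames. For $j\le d$, an aligned run of $2^j$ frames serves queue $i$ in at least $\lfloor y\rfloor$ of them, where $y=2^j\sigma_i$. By (2), its net input is at most $L_0\min\{y,1\}$, and is nonpositive if $y\ge4/\epsilon$.

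Any interval consists of whole periods, at most two aligned runs of each smaller length, and at most two partial frames. Therefore $F_i(t)\le2L_0\big(4+\log_2(4/\epsilon)\big)$. Now apply Lemma 1. $\square$

## 5 Tight Queue Length Lower Bounds

In this section we prove the following two theorems. Here $\epsilon_0>0$ is an absolute constant.

**Theorem 3.** *For all $K\ge1$, $T_s\ge1$ and $0<\epsilon\le\epsilon_0$, there is a conflict graph system, with at most $K$ queues in each schedule and Bernoulli traffic of slack $\epsilon$, in which every guarded policy has*

$$q\ge c\,\frac{T_s}{\epsilon}\min\Big\{\sqrt K,\frac1\epsilon\Big\}.$$

**Theorem 4.** *For all $T_s\ge1$ and $0<\epsilon\le\epsilon_0$, there is a 15-regular conflict graph, with Bernoulli traffic of slack $\epsilon$ and $|\lambda_i-1/4|\le C\epsilon$ for all $i$, in which every guarded policy has $q\ge c\,T_s/\epsilon^2$.*

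### 5.1 Networks of Stations

**Definition 4** (Network of stations). A *network of stations* is a conflict graph with a nonempty family $\mathcal V$ of nonempty cliques, called *stations*. Each queue lies in at most three stations. A feasible schedule is *full* if it meets every station and contains no queue outside the stations.

We always choose a distribution on full schedules, let $\boldsymbol\sigma$ be its mean, and use Bernoulli traffic with $\boldsymbol\lambda=(1-\epsilon)\boldsymbol\sigma$. Each station then has load $1-\epsilon$, so the slack is exactly $\epsilon$.

The next lemma extracts a finite deterministic object from any policy.

**Lemma 3.** *Consider a guarded policy with $q<\infty$, an integer $L\ge1$, and a probability vector $(\zeta_v)_{v\in\mathcal V}$. Put*

$$\omega=q/L+L^{-1/2}+\epsilon .$$

*There are feasible schedules $\mathbf J(1),\dots,\mathbf J(L)$ and labels $z_v(t)\in v$ with the following properties. Call $v$ idle at $t$ if $\mathbf J(t)$ misses $v$, and let $e_v$ be the fraction of slots in which $v$ is idle.*

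1. *If $v$ is not idle at $t$, then $z_v(t)$ is its queue in $\mathbf J(t)$.*
2. *The label $z_v$ changes at most $e_vL/T_s$ times.*
3. $\sum_v\zeta_ve_v\le3\epsilon$.
4. *$\sum_vd_v\le18N\omega$, where $d_v$ is the $\ell_1$ distance between the empirical distribution of $z_v$ and $(\sigma_i)_{i\in v}$.*

*Proof.* Since $q<\infty$, we can let $t_*\to\infty$ along a sequence on which $\mathbb E[\mathbf 1^T\mathbf Q(t_*)]$ is bounded. Choose $t_0$ uniformly from $\{0,\dots,t_*-1\}$, independently of everything else. Let $\bar A_i$ and $\bar D_i$ count the arrivals and departures in $[t_0,t_0+L)$. Then

$$\bar D_i=\bar A_i+Q_i(t_0)-Q_i(t_0+L).$$

By telescoping, $\mathbb E[Q_i(t_0+L)-Q_i(t_0)]\to0$. Also $\mathbb E|\bar A_i-\lambda_iL|\le\sqrt L$. Hence

$$\mathbb E\bar D_i=\lambda_iL+o(1),\qquad\mathbb E\sum_i|\bar D_i-\lambda_iL|\le N(\sqrt L+2q)+o(1).$$

Let $\mathbf J(t)$ be the set of queues with a departure in the $t$-th slot of the window. Then $\mathbb Ee_v=\epsilon+o(1)$. Let $z_v(t)$ be the queue of $v$ with the latest departure in the window up to $t$. Before the first such departure, use the queue of that departure. If there is none, use a fixed queue. Property 1 is immediate. Property 2 holds because the policy is guarded.

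Comparing the empirical distribution first with $\bar D_i/L$ and then with $\lambda_i$ gives

$$d_v\le e_v+\sum_{i\in v}|\bar D_i/L-\lambda_i|+\epsilon .$$

Since $|\mathcal V|\le3N$, we get $\mathbb E\sum_vd_v\le6N\omega+o(1)$. By Markov's inequality, properties 3 and 4 each fail with probability at most $1/3+o(1)$. So some outcome has both. $\square$

The second lemma provides sign vectors that detect every error in a prescribed family.

**Lemma 4.** *Let $a_1,\dots,a_m$ be independent random vectors in $\{\pm1\}^n$, each with four-wise independent uniform coordinates. Let $\mathcal F\subset(\mathbb R^n)^m$ be compact. With further independent uniform signs $\xi_i$, put*

$$\mathcal R=\mathbb E\sup_{f\in\mathcal F}\frac1m\sum_i\xi_i\langle a_i,f_i\rangle .$$

*Then some realization of $a_1,\dots,a_m$ satisfies*

$$\frac1m\sum_i|\langle a_i,f_i\rangle|\ge\frac1{2m}\sum_i\|f_i\|_2-2\mathcal R\qquad\text{for all }f\in\mathcal F.$$

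*Proof.* The variable $\langle a_i,f_i\rangle$ has second moment $\|f_i\|_2^2$ and fourth moment at most $3\|f_i\|_2^4$. By Hölder's inequality, its mean absolute value is at least $\|f_i\|_2/\sqrt3$. Symmetrization gives

$$\mathbb E\sup_f\frac1m\sum_i\big(\mathbb E|\langle a_i,f_i\rangle|-|\langle a_i,f_i\rangle|\big)\le2\,\mathbb E\sup_f\frac1m\sum_i\xi_i|\langle a_i,f_i\rangle| .$$

The contraction principle [14, Section 4.2] states that $\mathbb E\sup_x\sum_i\xi_i|x_i|\le\mathbb E\sup_x\sum_i\xi_ix_i$ over any bounded set of vectors $x$. So the right side is at most $2\mathcal R$. Choose a realization in which the supremum on the left is at most its mean. $\square$

Both proofs below use a small absolute constant $\theta\in(0,1)$, an integer $n\le\theta/\epsilon^2$, and the window length

$$L=n\lfloor\theta T_s/\epsilon\rfloor .\tag{4}$$

If $\epsilon\le\theta^2/2$, then $\epsilon+L^{-1/2}\le2\sqrt{\theta/n}$. Consequently

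$$\omega\ge3\sqrt{\theta/n}\quad\Longrightarrow\quad q\ge\tfrac12\theta^{3/2}\sqrt n\,T_s/\epsilon .\tag{5}$$

### 5.2 Systems That Serve at Most $K$ Queues

*Proof of Theorem 3.* First let $K\le256$. Take one station with two queues and $\boldsymbol\sigma=(1/2,1/2)$. Apply Lemma 3 with $L=\lfloor T_s/(4\epsilon)\rfloor$. The label never changes, so $1=d_v\le36\omega$. For small $\epsilon$ this gives $q\ge L/72$, as required.

Now let $K\ge257$. Put $n=\lfloor\min\{(K-1)/64,\ \theta/\epsilon^2\}\rfloor$ and $m=64n$. For small $\epsilon$ we have $n\ge4$. Apply Lemma 4 to uniform sign vectors and the family $\{(f,\dots,f):\|f\|_2=1\}$. Here $\mathcal R\le\sqrt{n/m}=1/8$, so we can fix vectors satisfying

$$\frac1m\sum_{i=1}^m|\langle a_i,f\rangle|\ge\frac14\|f\|_2\qquad\text{for all }f\in\mathbb R^n.\tag{6}$$

Station $0$ has queues $1,\dots,n$. For $1\le i\le m$, station $i$ has queues $(i,+1)$ and $(i,-1)$. Queue $(i,s)$ also conflicts with queue $j$ of station $0$ when $a_i(j)\ne s$. Every schedule has at most $m+1\le K$ queues, and $N\le3m$. Each $j$ determines a full schedule. We choose $j$ uniformly.

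Apply Lemma 3 with $L$ as in (4), $\zeta_0=1/2$ and $\zeta_i=1/(2m)$. Then $e_0\le6\epsilon$. If $\theta\le1/24$, the label $z_0$ changes at most $n/4$ times and so takes at most $n/2$ values. Let $f$ be its empirical distribution minus the uniform distribution. At least half the coordinates of $f$ equal $-1/n$, so $\|f\|_2\ge1/\sqrt{2n}$.

When neither station $0$ nor station $i$ is idle, the sign of $z_i(t)$ is $a_i(z_0(t))$. Therefore

$$|\langle a_i,f\rangle|\le2(e_0+e_i)+d_i .$$

Averaging over $i$ and using (6) gives

$$\frac1{4\sqrt{2n}}\le12\epsilon+54\omega\le66\omega .$$

For small $\theta$, (5) completes the proof. $\square$

### 5.3 Conflict Graphs of Bounded Degree

The preceding example has a central station that coordinates all the others. The next one has only local conflicts.

*Proof of Theorem 4.* Let $n$ be the largest multiple of 16 not exceeding $\theta/\epsilon^2$, and put $m=n/16$. For large even $n$, there is a 3-regular graph $G$ on $[n]=\{1,\dots,n\}$ in which every set of $s\le n/2$ vertices has at least $\kappa s$ outgoing edges, where $\kappa>0$ is absolute [3].

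**The network.** There is a station for each $(u,w)\in[n]^2$, with four queues indexed by $(\alpha,\beta)\in\{\pm1\}^2$.

- If $ww'$ is an edge of $G$, queues at $(u,w)$ and $(u,w')$ conflict when their values of $\alpha$ differ.
- If $uu'$ is an edge of $G$, queues at $(u,w)$ and $(u',w)$ conflict when their values of $\beta$ differ.

Each queue has $3+6\cdot2=15$ neighbors. Any $x,y\in\{\pm1\}^n$ give a full schedule, which serves queue $(x_u,y_w)$ at station $(u,w)$.

**The traffic.** Fix a matrix $h\in\{\pm1\}^{n\times n}$ with two properties.

- (a) Its operator norm is at most $3\sqrt n$.
- (b) For all $X,Y\in\{\pm1\}^{n\times m}$, at least $n^2/4$ pairs $(u,w)$ satisfy $h_{uw}(XY^T)_{uw}\le0$.

A uniform sign matrix has both properties with probability tending to one. Indeed, its norm is $(2+o(1))\sqrt n$ in probability [27]. By Hoeffding's inequality and a union bound, (b) fails with probability at most $2^{2nm}e^{-n^2/8}=(2/e)^{n^2/8}$.

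By (a), there are jointly Gaussian standard vectors $g,g'\in\mathbb R^n$ with $\mathbb Eg_ug'_w=h_{uw}/(3\sqrt n)$. Take $x=\operatorname{sign}g$ and $y=\operatorname{sign}g'$. By the arcsine formula, the mean of the resulting full schedule is

$$\sigma_{u,w,\alpha,\beta}=\frac{1+\alpha\beta\,\delta h_{uw}}4,\qquad\delta=\frac2\pi\arcsin\frac1{3\sqrt n}\ge\frac1{5\sqrt n}.$$

Since $\delta\le C\epsilon$, all arrival rates are within $C\epsilon$ of $1/4$.

**The lower bound.** Apply Lemma 3 with uniform weights and $L$ as in (4). Let $\Pi_{uw}(t)$ be the product $\alpha\beta$ in the label of station $(u,w)$. Let $x_u(t)$ be a majority value of $\alpha$ among the labels in row $u$. Let $y_w(t)$ be a majority value of $\beta$ in column $w$.

In a row, every edge from the minority to the majority has an idle endpoint. So the size of the minority is at most $3/\kappa$ times the number of idle stations in that row. The same holds for columns. Hence $\Pi_{uw}(t)\ne x_u(t)y_w(t)$ for at most a fraction $18\epsilon/\kappa$ of the triples $(u,w,t)$.

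Split the window into $m$ equal intervals. Choose a slot $t_j$ uniformly from the $j$-th interval, independently for each $j$. Then $\frac1m\sum_j\Pi_{uw}(t_j)$ is an unbiased estimate of the time average of $\Pi_{uw}$, and that average is within $d_{uw}$ of $\delta h_{uw}$. Only intervals containing a change of label contribute to the variance. The variance is therefore at most $e_{uw}L/(T_sm^2)$.

Combining these estimates by the triangle inequality and Jensen's inequality,

$$\mathbb E\,\frac1{n^2}\sum_{u,w}\Big|\frac1m\sum_{j=1}^mx_u(t_j)y_w(t_j)-\delta h_{uw}\Big|\le\frac{36\epsilon}\kappa+\frac1m\sqrt{\frac{3\epsilon L}{T_s}}+72\omega .$$

By (b), the expression inside the expectation is always at least $\delta/4$. Thus

$$\frac1{20\sqrt n}\le16\sqrt{\frac{3\theta}n}+\Big(72+\frac{36}\kappa\Big)\omega .$$

For small $\theta$, (5) gives $q\ge c\sqrt n\,T_s/\epsilon\ge c\,T_s/\epsilon^2$. $\square$

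**Remark 1.** On the same graph with all rates equal to $(1-\epsilon)/4$, cycling through the four schedules with constant $(\alpha,\beta)$ gives $q=O(T_s/\epsilon)$, by (2) and Lemma 1. So changing each rate by $O(\epsilon)$, at the same utilization, can multiply the optimal delay by a factor of order $1/\epsilon$.

## 6 Hexagonal Cellular Networks

The $r\times r$ *hexagonal network* has one queue in each cell of an $r\times r$ rhombus of hexagonal cells. Adjacent cells conflict, so the conflict graph is a patch of the triangular lattice.

**Theorem 5.** *For every sufficiently large $r$, there is a vector $\boldsymbol\sigma$ on the $r\times r$ hexagonal network with the following property. For all $T_s\ge1$ and $0<\epsilon\le1/r$, Bernoulli traffic with rates $(1-\epsilon)\boldsymbol\sigma$ has slack $\epsilon$, and every guarded policy has*

$$q\ge c\,\frac{T_s}\epsilon\cdot\frac r{\log^6r}.$$

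*In particular, taking $r=\lfloor1/\epsilon\rfloor$ for small $\epsilon$ gives $q\ge c\,T_s/(\epsilon^2\log^6(1/\epsilon))$.*

The traffic is nonuniform, and some cells receive none. Since $K\le r^2$, Theorem 1 shows that the bound is sharp up to the logarithmic factor.

In the plane we cannot use expanders to force distant stations to agree. We instead let each region have its own label, and show that the possible variation between regions is too small to help.

### 6.1 Construction of the Traffic

Arrange abstract *sites* in a square array of $\ell\times\ell$ *blocks*, each with $k\times k$ sites. A site has a position $(u,w)\in[k]^2$ in its block and carries three bits $\alpha,\beta,\gamma\in\mathbb F_2$. Order the sites of each block along a path that sweeps successive rows in alternating directions. Block $B$ has coefficients $c_0^B,c_{uw}^B\in\mathbb F_2$. The bits are subject to three rules.

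- (R1) Horizontally adjacent sites have equal $\alpha$, and vertically adjacent sites have equal $\beta$. This also applies across block boundaries.
- (R2) At each diagonal position $(u,u)$, we have $\alpha=\beta$.
- (R3) At position $(u,w)$ of block $B$, we have $\gamma=\gamma^-+c_{uw}^B\alpha\beta$. Here $\gamma^-$ is the bit $\gamma$ of the preceding site, or $c_0^B$ at the first site.

Each $j\in\mathbb F_2^k$ gives a solution, with $\alpha=j_u$ and $\beta=j_w$ at position $(u,w)$. At the last site of block $B$, this solution has

$$(-1)^\gamma=a_B(j):=(-1)^{c_0^B+\sum_{u,w}c_{uw}^Bj_uj_w}.\tag{7}$$

**Lemma 5.** *There is an absolute constant $b_0$ such that, if $r\ge b_0k\ell+1$, then for any coefficients the $r\times r$ hexagonal network can be made a network of stations as follows. Every station is owned by one site, and each site owns at most $C$ stations. Each bit is displayed by a two-queue station owned by its site, whose queues stand for $0$ and $1$. Moreover:*

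1. *Every solution of the rules is displayed by a full schedule.*
2. *If a feasible schedule meets all stations owned by a set of sites, then the bits it displays obey every rule involving only those sites.*

The proof is in Appendix 2. We define $\boldsymbol\sigma$ by choosing $j$ uniformly from $\mathbb F_2^k$ and taking a full schedule that displays its solution.

### 6.2 Queue Length Lower Bound

Write $B\sim B'$ for an unordered pair of adjacent blocks, and put $m=\ell^2$. The next lemma is where the dimension of the plane enters.

**Lemma 6.** *Let $n,\ell\ge2$, fix $a_B\in\{\pm1\}^n$ for each block, and let $\xi_B$ be independent uniform signs. Let $\mathcal F_V$ consist of the families $(f_B)$ of vectors in $\mathbb R^n$ with $\|f_B\|_1\le2$ and $\sum_{B\sim B'}\|f_B-f_{B'}\|_1\le Vm$. Then*

$$\mathbb E\sup_{f\in\mathcal F_V}\frac1m\sum_B\xi_B\langle a_B,f_B\rangle\le C\Big(\frac1\ell+V\Big)\log(n\ell).$$

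*Proof.* Let $\mathcal L$ be the Laplacian of the grid of blocks, and let $\mathcal L^+$ be its pseudoinverse. Put $\Gamma_{BB'}=\mathcal L^+(\mathbf e_B-\mathbf e_{B'})$, where $\mathbf e_B$ is a unit coordinate vector.

An orthonormal eigenbasis of $\mathcal L$ consists of the functions

$$\cos\frac{\pi s(x-1/2)}\ell\,\cos\frac{\pi t(y-1/2)}\ell,\qquad0\le s,t<\ell,$$

each multiplied by a constant at most $2/\ell$. The corresponding eigenvalue is at least $4(s^2+t^2)/\ell^2$. The eigenvector changes by at most $2\pi\sqrt{s^2+t^2}/\ell^2$ across an edge. Hence

$$\|\Gamma_{BB'}\|_2^2\le\frac{\pi^2}4\sum_{(s,t)\ne(0,0)}\frac1{s^2+t^2}\le C\log\ell .$$

For each coordinate $j$, the vector $\xi^j=(\xi_Ba_B(j))_B$ has independent uniform signs. Let $\bar f$ be the average of the $f_B$. Since $\mathcal L^+\mathcal L$ subtracts the mean,

$$\sum_B\xi_B\langle a_B,f_B\rangle=\sum_j\langle\xi^j,\mathbf 1\rangle\,\bar f(j)+\sum_j\sum_{B\sim B'}\langle\xi^j,\Gamma_{BB'}\rangle\big(f_B(j)-f_{B'}(j)\big).$$

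On $\mathcal F_V$, this is at most

$$2\max_j|\langle\xi^j,\mathbf 1\rangle|+Vm\max_{j,\,B\sim B'}|\langle\xi^j,\Gamma_{BB'}\rangle| .$$

By Hoeffding's inequality, the two maxima have means at most $C\sqrt{m\log n}$ and $C\sqrt{\log\ell\,\log(nm)}$. Divide by $m$. $\square$

*Proof of Theorem 5.* Put $\Lambda=\log_2r$ and let $\theta$ be a small absolute constant. Let $n=2^k$ be the largest power of two not exceeding $\theta r^2/\Lambda^6$. Set $\ell=\lfloor(r-1)/(b_0k)\rfloor$. For large $r$, we have $\Lambda\le k\le2\Lambda$ and $N=r^2\le Ck^2m$.

**Choice of coefficients.** If the coefficients are independent and uniform, the exponent in (7) is a uniform polynomial function of degree at most two. Its values are four-wise independent. To see this, take four distinct points and translate one of them to $0$. Some linear form $\phi$ equals $1$ at two of the others, and some $\phi'$ equals $1$ at the third. On these four points, $(1+\phi)(1+\phi')$ is the indicator of the first. Thus evaluation at the four points is surjective.

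Apply Lemmas 4 and 6 with $V=C_1k^2/r$, where $C_1$ is the absolute constant in (9) below. Then $\mathcal R\le C\Lambda^3/r\le C\sqrt{\theta/n}$. We can therefore fix coefficients, independently of $\epsilon$, $T_s$ and the policy, such that

$$\frac1m\sum_B|\langle a_B,f_B\rangle|\ge\frac1{2m}\sum_B\|f_B\|_2-C\sqrt{\theta/n}\qquad\text{for all }f\in\mathcal F_V.\tag{8}$$

**Labels of blocks.** Apply Lemma 3 with

$$L=\Big\lfloor\frac{nT_s}{48k\epsilon}\Big\rfloor .$$

Spread half of the weight uniformly over all stations. Spread the other half uniformly over the $km$ stations that display $\alpha$ at diagonal sites. The labels of these stations in block $B$ form a vector $j_B(t)\in\mathbb F_2^k$. Let $f_B$ be its empirical distribution minus the uniform distribution. Let $e_B$ be the sum of $e_v$ over the stations owned by the sites of $B$. Then $\sum_Be_B\le Ck^2m\epsilon$.

If no station of two adjacent blocks is idle, (R1) and (R2) force $j_B(t)=j_{B'}(t)$. Therefore

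$$\sum_{B\sim B'}\|f_B-f_{B'}\|_1\le8\sum_Be_B\le C_1k^2m\epsilon .\tag{9}$$

The constant $C_1$ does not depend on the coefficients. Since $\epsilon\le1/r$, we have $f\in\mathcal F_V$.

Averaged over blocks, $j_B$ changes at most $6k\epsilon L/T_s\le n/8$ times. So in at least half of the blocks it changes at most $n/4$ times and takes at most $n/2$ values. In these blocks $\|f_B\|_2\ge1/\sqrt{2n}$. Hence

$$\frac1m\sum_B\|f_B\|_2\ge\frac1{\sqrt{8n}}.\tag{10}$$

**Service errors.** Let $v(B)$ be the station that displays the last bit $\gamma$ of block $B$. When no station of $B$ is idle, (7) shows that this bit satisfies $(-1)^\gamma=a_B(j_B(t))$. Consequently $|\langle a_B,f_B\rangle|\le2e_B+d_{v(B)}$, and

$$\frac1m\sum_B|\langle a_B,f_B\rangle|\le Ck^2\omega .\tag{11}$$

For small $\theta$, (8), (10) and (11) give $k^2\omega\ge c/\sqrt n$. As $r\to\infty$, the terms

$$k^2\epsilon\le4\Lambda^2/r\qquad\text{and}\qquad k^2L^{-1/2}\le C\Lambda^{5/2}/\sqrt{nr}$$

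are both $o(1/\sqrt n)$. Hence, for large $r$,

$$q\ge\frac{cL}{k^2\sqrt n}\ge\frac{c\sqrt n\,T_s}{k^3\epsilon}\ge\frac{c\,rT_s}{\Lambda^6\epsilon}.\qquad\square$$

## 7 Conclusion

For bounded i.i.d. traffic and small slack, we determined the worst-case optimal backlog per queue up to a constant factor, jointly in the overhead, the slack, and the number of queues served at once. As systems grow, its order changes from $T_s/\epsilon$ to $T_s/\epsilon^2$. The change occurs on graphs of bounded degree and, up to logarithms, on hexagonal networks. It does not occur on the square lattice.

We leave open the correct logarithmic factors in Theorems 2 and 5. We also leave open whether a simple policy that does not use the traffic rates, such as a variant of Biased Max-Weight, attains the bound of Theorem 1.

## Appendix 1: Proof of Lemma 2

Ignore coordinates with $\sigma_i=0$, for which $H_i=0$. Define

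$$\psi(x)=\prod_i\psi_i(x_i),\qquad\psi_i(y)=\sqrt{\frac3{2R_i^3}}\,(R_i-|y|)^+ .$$

Then $\int\psi_i^2=1$, $\int\psi_i\psi_i'=0$ and $\int(\psi_i')^2=3/R_i^2$. For every vector $y$, it follows that

$$\int\big(\psi(x+y)-\psi(x)\big)^2dx\le\int(y\cdot\nabla\psi)^2=3\sum_i\frac{y_i^2}{R_i^2}.\tag{12}$$

Fix a large integer $n$ and put $\Delta=T/n$. Define probability densities by

$$g_0=\psi^2,\qquad g_{k,\mathbf I}(x)=g_k\big(x-\Delta(\boldsymbol\sigma-\mathbf I)\big),\qquad g_{k+1}=\sum_{\mathbf I}p_{\mathbf I}\,g_{k,\mathbf I}.$$

**Construction.** We build pairs $(X_k,\mathbf I_k)$ with joint density $g_k(x)p_{\mathbf I}$. Start with independent $X_0$ and $\mathbf I_0$. Given the $k$-th pair, set $X_{k+1}=X_k+\Delta(\boldsymbol\sigma-\mathbf I_k)$ and write $x=X_{k+1}$. Switch with probability

$$r_k=\Big(1-\frac{g_{k+1}(x)}{g_{k,\mathbf I_k}(x)}\Big)^+ .$$

At a switch, choose $\mathbf I_{k+1}=\mathbf I$ with probability proportional to $p_{\mathbf I}(g_{k+1}(x)-g_{k,\mathbf I}(x))^+$. Otherwise keep $\mathbf I_{k+1}=\mathbf I_k$.

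The pair $(X_{k+1},\mathbf I_k)$ has density $p_{\mathbf I}g_{k,\mathbf I}$. By the definition of $g_{k+1}$,

$$\sum_{\mathbf I}p_{\mathbf I}(g_{k,\mathbf I}-g_{k+1})^+=\sum_{\mathbf I}p_{\mathbf I}(g_{k+1}-g_{k,\mathbf I})^+$$

at every point. The new pair therefore has density

$$p_{\mathbf I}\min\{g_{k,\mathbf I},g_{k+1}\}+p_{\mathbf I}(g_{k+1}-g_{k,\mathbf I})^+=p_{\mathbf I}\,g_{k+1},$$

as required. For $0\le k<n$, set $\mathbf I(t)=\mathbf I_k$ on $[k\Delta,(k+1)\Delta)$. Each $\mathbf I(t)$ has law $p$.

**Number of pieces.** For $a>b\ge0$, we have $(a-b)^2/a\le4(\sqrt a-\sqrt b)^2$. Thus

$$\mathbb Er_k^2\le4\sum_{\mathbf I}p_{\mathbf I}\int\big(\sqrt{g_{k,\mathbf I}}-\sqrt{g_{k+1}}\big)^2 .$$

The function $(a,b)\mapsto(\sqrt a-\sqrt b)^2$ is jointly convex. Apply this first to the mixture defining $g_{k+1}$, and then to $g_k$, which is a mixture of translates of $g_0$. By (12),

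$$\mathbb Er_k^2\le12\Delta^2\sum_{\mathbf I,\mathbf I'}p_{\mathbf I}p_{\mathbf I'}\sum_i\frac{(I_i-I_i')^2}{R_i^2}\le24\Delta^2\sum_i\frac{\sigma_i}{R_i^2}\le\frac{24\Delta^2}{\tau^2}.$$

Hence $\|\sum_kr_k\|_2\le a:=5T/\tau$. The number of switches minus $\sum_kr_k$ is a sum of martingale differences, with second moment at most $\sum_k\mathbb Er_k\le a$. Since $a\ge1$,

$$\|M\|_2\le1+a+\sqrt a\le15T/\tau .$$

**Oscillation.** The integral defining $H_i$ is an increment of the linear interpolation of $(X_{k,i})_k$. So $H_i\le2\max_{k\le n}|X_{k,i}|$, and also $H_i\le T$.

By the definition of $g_k$, the law of $X_{k,i}$ is that of $X_{0,i}\in[-R_i,R_i]$ plus $k$ independent centered variables, each confined to an interval of length $\Delta$. Hoeffding's inequality gives

$$\mathbb P\big(|X_{k,i}|>5R_i/4\big)\le2e^{-nR_i^2/(8T^2)}.$$

A union bound over $k$ now yields

$$\mathbb EH_i^2\le\tfrac{25}4R_i^2+2(n+1)T^2e^{-nR_i^2/(8T^2)}.$$

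For large $n$, this is at most $9R_i^2$ for every $i$. $\square$

## Appendix 2: Proof of Lemma 5

We draw a Boolean circuit for each site in the triangular lattice. Encoding constraints in this lattice is familiar from hardness proofs for channel assignment [17].

**Gates.** All stations will be edges or triangles. Identify a queue with its indicator in a feasible schedule. If the schedule meets a station, the indicators in that station sum to one.

A path of edge stations is a *wire*. It copies a bit if its length is even, and negates it if its length is odd. A vertex where three wires meet provides branching.

For an AND gate, use three disjoint triangles with the integer equations

$$(1-x)+z+s=1,\qquad(1-y)+z+s'=1,\qquad s+s'+s''=1 .$$

Join the two occurrences of each of $z,s,s'$ by a wire of even length.

- If $x=y=1$, then $s=s'=1-z$, and the third equation forces $z=1$.
- If $x=0$, then $z=s=0$, $s'=y$ and $s''=1-y$. The case $y=0$ is symmetric.

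Thus every input has a unique solution, and $z=xy$. The three wires, together with one edge of each triangle, form a cycle. Both inputs, and an output branching from the $z$ wire, can be placed outside this cycle. So the gate is planar.

With AND and NOT we can build any Boolean function. We can also remove crossings, because a planar crossover can be built from three XOR gates, and a planar XOR from four NAND gates [16]. The resulting graphs have maximum degree three, and their triangles are vertex-disjoint.

**Circuits of sites.** Give each site a rhombus with sides in two lattice directions. Put terminals for $\alpha$ on its left and right sides, and terminals for $\beta$ on its other two sides. Put terminals for $\gamma^-$ and $\gamma$ on the sides facing its predecessor and successor, when these exist. Use fixed positions on the sides, so that adjacent sites share their corresponding terminals.

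Inside the rhombus, place a planar circuit that carries $\alpha$ and $\beta$ across and computes $\gamma$ by (R3). At a diagonal site, also join the $\alpha$ and $\beta$ wires so that they must agree. Display each of the three bits on an edge of its wire. Only finitely many different circuits occur, whatever $k$, $\ell$ and the coefficients are.

**Embedding.** Draw each of these circuits with its triangles contracted to points. Use polygonal wires whose corners have rational lattice coordinates. The wires follow lattice directions, turn by $60^\circ$ at a time, and meet at angles of $120^\circ$. At a terminal they run parallel to the other pair of sides of the rhombus.

Magnify all the drawings by one sufficiently large integer $b_0$ that clears the denominators. The wires become induced lattice paths that are far apart except where they meet. Restore each triangle as a unit lattice triangle, with its wires leaving along the extensions of its three sides in cyclic order. This displaces a wire by at most one lattice step, which two opposite $60^\circ$ turns correct.

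Finally, adjust the parity of each wire. On a straight part, two consecutive edges can be replaced by three sides of a unit hexagon. This changes the length by one and keeps the path induced.

The cells used now induce exactly the edges of the stations, and each cell lies in at most three stations. Each site owns the boundedly many stations in its rhombus.

A solution of the rules extends to a solution of every circuit. The cells with value one contain exactly one queue of each station, so they form a full schedule. This proves property 1. Conversely, a feasible schedule that meets all stations of a site solves that site's circuit. Adjacent sites share their terminals, so property 2 follows. $\square$

## References

1. M. Armony and N. Bambos. Queueing dynamics and maximal throughput scheduling in switched processing systems. *Queueing Systems* 44, 2003.
2. S. Baum and L. E. Trotter. Integer rounding and polyhedral decomposition for totally unimodular systems. In *Optimization and Operations Research*, Springer, 1978.
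3. B. Bollobás. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9, 1988.
4. A. Bouchard-Côté, S. J. Vollmer and A. Doucet. The bouncy particle sampler: a nonreversible rejection-free Markov chain Monte Carlo method. *Journal of the American Statistical Association* 113, 2018.
5. G. Celik, S. C. Borst, P. A. Whiting and E. Modiano. Dynamic scheduling with reconfiguration delays. *Queueing Systems* 83, 2016.
6. E. G. Coffman, A. A. Puhalskii and M. I. Reiman. Polling systems in heavy traffic: a Bessel process limit. *Mathematics of Operations Research* 23, 1998.
7. A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems* 72, 2012.
8. P.-C. Hsieh, I-H. Hou and X. Liu. Delay-optimal scheduling for queueing systems with switching overhead. arXiv:1701.03831, 2017.
9. Y. Imry and S.-K. Ma. Random-field instability of the ordered state of continuous symmetry. *Physical Review Letters* 35, 1975.
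10. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71, 2005.
11. J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika* 49, 1962.
12. K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. In *Proc. FOCS*, 2017.
13. L. B. Le, K. Jagannathan and E. Modiano. Delay analysis of maximum weight scheduling in wireless ad hoc networks. In *Proc. CISS*, 2009.
14. M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
15. M. Lotfinezhad and P. Marbach. Throughput-optimal random access with order-optimal delay. arXiv:1009.5944, 2010.
16. W. F. McColl. Planar crossovers. *IEEE Transactions on Computers* 30, 1981.
17. C. McDiarmid and B. Reed. Channel assignment and weighted coloring. *Networks* 36, 2000.
18. V. Mirrokni, R. Paes Leme, A. Vladu and S. C. Wong. Tight bounds for approximate Carathéodory and beyond. In *Proc. ICML*, 2017.
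19. C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43, 1991.
20. J. R. Perkins and P. R. Kumar. Stable, distributed, real-time scheduling of flexible manufacturing/assembly/disassembly systems. *IEEE Transactions on Automatic Control* 34, 1989.
21. A. Schrijver. *Theory of Linear and Integer Programming*, Chapter 19. Wiley, 1986.
22. D. Shah, D. N. C. Tse and J. N. Tsitsiklis. Hardness of low delay network scheduling. *IEEE Transactions on Information Theory* 57, 2011.
23. F. Simatos, N. Bouman and S. Borst. Lingering issues in distributed scheduling. arXiv:1302.2824, 2013.
24. G. Smirnov and R. Vershynin. Discrepancy and Fisher information. arXiv:2605.13107, 2026.
25. L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control* 37, 1992.
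26. C.-H. Wang, S. T. Maguluri and T. Javidi. Heavy traffic queue length behavior in switches with reconfiguration delay. arXiv:1701.05598, 2017.
27. Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields* 78, 1988.
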